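\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Two Fake Agents Make Learning Complete\\ When Buyers Sample Two Past Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Buyers who learn from earlier purchases can herd on the wrong action. \emph{Fake agents}, whose recorded actions are unrelated to the item's quality, are known to shift the chances of such a herd. With bounded private signals, they cannot make the error vanish if buyers read the whole record. This paper shows that they can if buyers read a small sample. We consider two actions, two equally likely qualities, and Bayes-rational buyers who each see two anonymous, uniformly drawn past actions. Buyers know their arrival index and the probabilities with which fake agents arrive. For bounded signals and any equilibrium, our main result is that learning is complete if and only if a fake agent for each action almost surely appears and fake agents have zero limiting density. Thus learning fails with no fake agents and succeeds with two. When the only fake agents are two of each kind at the start, we find the exact polynomial order of the error. When both kinds arrive at constant positive rates with sum $\eps$, the limiting error is $O(\eps)$. Lastly, for any fixed sample size of at least two, $M$ initial fake agents of each kind, with none later, leave a limiting error that is exponentially small in $M$.
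\end{abstract}}

\maketitle

\section{Introduction}\label{sec:intro}

\IEEEPARstart{C}{onsider} a platform on which agents decide, one after another, whether to buy an item of unknown quality. Each agent has a private signal and also consults the record of earlier decisions. If the strength of the signals is bounded, a few early decisions can outweigh every later signal, and all agents may then herd on the wrong action \cite{bhw,banerjee,ss2000}. Showing each agent only a random sample of the record does not remove the problem. If the record starts out unanimous, then every sample is unanimous too \cite{ss2020,survey}.

Poojary and Berry \cite{pb} added to the basic model a fraction of \emph{fake} agents, who are recorded as buying whatever the quality. They found infinitely many thresholds at which a slightly larger fraction raises the long-run welfare of the rational agents. They also asked how a Platform Co-ordinator could improve learning by altering the record. This raises a basic question: how much good can be done by actions that contain no information? When agents read the whole record, the answer is very little. The error stays above a fixed positive level however the fake agents are scheduled (Property~\ref{prop:full}). This agrees with the familiar view that noise of a known form does not decide whether learning is complete \cite{ss2000}.

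In this paper, we show that the answer changes when each agent reads two randomly drawn entries of the record. One fake purchase and one fake refusal, placed at any fixed dates, then make learning complete. This holds for every informative signal and in every equilibrium. The two entries carry no information, and the agents know that they were planted.

The reason is as follows. An agent who draws two conflicting entries can use its signal to choose between them, and on average this favours the correct action. A single dissenting entry can therefore multiply and overturn a wrong herd. The difficulty is that rational agents need not treat conflicting entries in this way. Their response depends on which quality is more likely to produce a conflict, and this depends on the responses of all earlier agents. We do not compute these responses. Instead, we show that with samples of two, \emph{no} sequence of responses can send different realizations of the record to opposite herds with positive probability, once both actions are present.

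\subsection{Our Contributions}

Except in the last item below, there are two equally likely qualities. Except in the fifth, each agent samples two entries.

Firstly, for bounded signals we characterize the commonly known schedules of fake agents under which learning is complete (Theorem~\ref{thm:main}). Each kind of fake agent must appear almost surely, and their limiting density must be zero.

Secondly, if the record starts with two fake entries of each kind and has no others, the error of agent $n$ is of exact order $n^{-\gamma}$ (Theorem~\ref{thm:rate}). Here $(1-\gamma)/2$ is the minimax error of a single private signal.

Thirdly, we study constant fractions of fake agents. If both kinds are present with total fraction $\eps$, the limiting error is at most $2\eps/\gamma^2$ (Theorem~\ref{thm:fraction}). With the binary signals and one-sided fake agents of \cite{pb}, good items are rejected at a limiting rate of only $O(\eps)$ (Theorem~\ref{thm:onesided}).

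Fourthly, for bounded signals, the strategies induced by four planted entries withstand manipulation that the agents do not anticipate. An informed, adaptive adversary who captures each arrival with probability at most $\eps$ causes a limiting error of $O(\eps)$ (Theorem~\ref{thm:robust}).

Fifthly, for every fixed sample size $K\ge2$, planting $M$ initial entries of each kind, with no later fake agents, leaves a limiting error that is exponentially small in $M$ (Theorem~\ref{thm:largeK}).

Lastly, four planted entries give complete learning with finitely many quality levels. This result assumes finitely many signals with strictly monotone likelihood ratios, and a generic prior at which the signal is of use (Theorem~\ref{thm:multi}).

\subsection{Related Work}

Our starting point is \cite{pb}, whose suggested extensions include time-varying fractions, several types of fake agents and imperfect observation. We combine these three. Unbiased recording noise is studied in \cite{le}. With unbounded signals, \cite{ss2000} shows that learning survives ``crazy'' agents, and \cite{zhao} characterizes the garblings of the record that it survives. In our results, noise is what makes learning possible.

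The closest work is on random sampling. Banerjee and Fudenberg \cite{bf} obtain efficient outcomes in a \emph{continuum} of agents who sample at least two predecessors, without needing unbounded signals. The idea that conflicting samples let private signals raise average welfare is theirs, and our Lemma~\ref{lem:improve} is a version of it. In a continuum, the population share of an action is deterministic given the state. Aggregate uncertainty can restore wrong herds \cite{monzon}. Smith and S{\o}rensen \cite{ss2020} treat agents who arrive one at a time, represent the record as an urn, and show that learning fails with bounded signals; see also \cite{survey}. We work in this discrete model, where the main task is to control the randomness of the share.

Sample size two is also a critical value for the lasting effect of initial conditions in the deterministic dynamics of \cite{hm}. Urns with a \emph{fixed} response function are classical \cite{hls}. They are used in \cite{abm} to prove learning by boundedly rational agents, and they would cover our model when symmetry fixes the response to a conflicting sample. General equilibria give a response that changes with time in an unknown way.

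Other routes past bounded signals use agents who see no history or who reveal their signals \cite{sgroi,adlo,peres}, or specially constructed observation networks \cite{chen,detnet}. In our model, every ordinary agent is rational and samples in the same way, and the added agents supply no information.

\subsection{Organisation}

Section~\ref{sec:model} gives the model, and Section~\ref{sec:decision} the consequences of optimal decisions. Section~\ref{sec:markov} analyses the record as a Markov chain. Section~\ref{sec:limit} contains the main result and the rate of learning. Section~\ref{sec:welfare} treats positive fractions of fake agents, Section~\ref{sec:coord} a Platform Co-ordinator, and Section~\ref{sec:general} several quality levels. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

Agents $n=1,2,\ldots$ arrive in order. Each either buys $(Y)$ or does not buy $(N)$ an item whose value $V$ is good $(G)$ or bad $(B)$ with equal probability. As in \cite{pb}, buying pays $1/2$ if $V=G$ and $-1/2$ if $V=B$, and not buying pays $0$. We write $\PP^V$ and $\EE^V$ for probability and expectation given $V$.

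Given $V$, the private signals $S_n$ are i.i.d.\ with law $F_V$. The laws $F_G$ and $F_B$ are distinct and mutually absolutely continuous. Signals are \emph{bounded} if $1/\alpha\le dF_G/dF_B\le\alpha$ for some $\alpha<\infty$. We assume this only where stated. The \emph{binary signal} of \cite{pb} matches $V$ with probability $p\in(1/2,1)$, and has $\alpha=p/(1-p)$.

A \emph{test} $\phi$ assigns a probability of buying to each signal. Its error probabilities are $u(\phi)=1-\int\phi\,dF_G$ and $v(\phi)=\int\phi\,dF_B$. The set of pairs $(u,v)$ is compact and convex. Let
\begin{equation}
e^*:=\min_\phi\max\{u(\phi),v(\phi)\},\qquad \gamma:=1-2e^*.
\end{equation}
Mutual absolute continuity gives $e^*>0$. If $F_B(A)<t<F_G(A)$, then the test $(1+\mathbf 1_A-t)/2$ shows that $e^*<1/2$. So $0<\gamma<1$. For the binary signal, $\gamma=2p-1$.

Agent $n$ is a \emph{$Y$-fake} with probability $\eps_n^Y$, an \emph{$N$-fake} with probability $\eps_n^N$, and \emph{ordinary} otherwise. Types are independent of each other and of everything else. The entry $O_n$ in the record is $Y$ for a $Y$-fake, $N$ for an $N$-fake, and the chosen action $A_n$ for an ordinary agent. The \emph{schedule} $\{(\eps_n^Y,\eps_n^N)\}$ is common knowledge. Put
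\begin{equation}
\eps_n:=\eps_n^Y+\eps_n^N,\qquad \beps_n:=\frac1n\sum_{i\le n}\eps_i,\qquad \beps:=\limsup_{n\to\infty}\beps_n .
\end{equation}
The schedule in \cite{pb} is $\eps_n^Y=\eps$, $\eps_n^N=0$. A planted entry corresponds to $\eps_n^Y=1$ or $\eps_n^N=1$. We call a schedule \emph{seeded} if its first four entries are planted and equal $Y,Y,N,N$.

Agent $n+1$ knows its index and sees $K$ entries drawn from $O_1,\ldots,O_n$, independently and uniformly with replacement. It does not see who made these entries, when they were made, or whether they are fake. The first agent sees no entries. We write $n_Y$ and $n_N$ for the numbers of $Y$'s and $N$'s among the first $n$ entries, and $x_n:=n_Y/n$.

\section{Optimal decision, herds and welfare}\label{sec:decision}

In an \emph{equilibrium}, each $A_n$ maximizes the expected pay-off given agent $n$'s sample and signal. Ties may be broken in any way, including by private randomization. We define $A_n$ even when agent $n$ is fake, as the action it would have chosen. Equilibria exist by induction on $n$. The error of agent $n$ is
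\begin{equation}
e_n:=\tfrac12\PP^G(A_n=N)+\tfrac12\PP^B(A_n=Y),
\end{equation}
and its welfare is $(1-2e_n)/4$.

\begin{definition}
Learning is \emph{complete} if $e_n\to0$.
\end{definition}

We first note two settings in which fake agents cannot make learning complete. The argument is standard; compare \cite[Proposition 1]{chen}.

\begin{property}\label{prop:full}
Let signals be bounded. If agents see the whole ordered record, or if $K=1$, then $e_n\ge1/(1+\alpha^2)$ for every $n$, every schedule and every equilibrium.
\end{property}

\begin{IEEEproof}
Suppose that the likelihood ratio of an agent's observation lies in $I=[\alpha^{-2},\alpha^2]$. If it is outside $[1/\alpha,\alpha]$, the action ignores the signal. Otherwise, the action changes the ratio by a factor of at most $\alpha$. So the pair (observation, action) has its likelihood ratio in $I$. Garbling and mixing preserve this, so by induction it holds for all agents. Either action is therefore wrong with conditional probability at least $1/(1+\alpha^2)$.
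\end{IEEEproof}

From now on, $K\ge2$. Define
\begin{equation}
\mu_n^V:=\EE^V[x_n],\quad m_n^V:=\EE^V[x_n(1-x_n)],\quad m_n:=\frac{m_n^G+m_n^B}2,\quad R_n:=\frac{1-\mu_n^G+\mu_n^B}2 .
\end{equation}
Thus $R_n$ is the expected share of wrong entries. A fake entry is wrong with probability $1/2$, so
\begin{equation}\label{eq:record}
nR_n=\sum_{i\le n}\big[(1-\eps_i)e_i+\eps_i/2\big].
\end{equation}
An agent can ignore its sample, so $e_i\le e^*$. It follows that
\begin{gather}
\min\{\mu_n^G,1-\mu_n^B\}\ \ge\ \mu_n^G-\mu_n^B=1-2R_n\ \ge\ \gamma(1-\beps_n),\label{eq:autarky}\\
\tfrac12\sum_{V}\mu_n^V(1-\mu_n^V)\ \ge\ \gamma(1-\beps_n)R_n.\label{eq:spread}
\end{gather}

\begin{lemma}\label{lem:improve}
In every equilibrium, $e_{n+1}\le R_n-\gamma m_n$.
\end{lemma}

\begin{IEEEproof}
The agent could copy its first two draws when they agree, and use a minimax test when they differ. Given $V=G$ and $x_n=x$, this errs with probability at most $(1-x)^2+2x(1-x)e^*=(1-x)-\gamma x(1-x)$. The case $V=B$ is symmetric.
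\end{IEEEproof}

\begin{lemma}\label{lem:descent}
Let $r\ge0$ and $\delta>\beps/2$. Suppose that for all large $n$, $R_n\ge r$ implies $R_n-e_{n+1}\ge\delta$. Then $\limsup e_n\le\limsup R_n\le r+\beps/2$.
\end{lemma}

\begin{IEEEproof}
The first inequality follows from Lemma~\ref{lem:improve}. Let $T_n=R_n-\beps_n/2$. By \eqref{eq:record},
\[
(n+1)(T_{n+1}-T_n)=(1-\eps_{n+1})e_{n+1}-T_n\le e_{n+1}-R_n+\beps_n/2 .
\]
The right side is always at most $1/2$. For large $n$, it is below a fixed negative constant whenever $T_n\ge r$. Since $\sum1/n=\infty$, we have $T_k<r$ for arbitrarily large $k$. After such a time, $T_n$ stays below $r+1/(2k)$. Hence $\limsup T_n\le r$.
\end{IEEEproof}

If $m_n^V$ were equal to $\mu_n^V(1-\mu_n^V)$, as in a continuum, these lemmas and \eqref{eq:spread} would give complete learning whenever $\beps=0$. But the two quantities differ by the variance of $x_n$, and this matters.

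\begin{property}\label{prop:nofake}
Let $K=2$, with binary signals, no fake agents, and ties broken in favour of the signal. Under either value of $V$, all agents are wrong with probability at least $(1-p)^2$.
\end{property}

To see this, note that the first two agents follow their signals. By symmetry and \eqref{eq:autarky}, $\mu_n^G=1-\mu_n^B\ge p$, and $m_n^G=m_n^B>0$ for $n\ge2$. The sample $YY$ then has likelihood ratio $(\mu_n^G-m_n)/(1-\mu_n^G-m_n)>\alpha$, and $NN$ is symmetric. So every later agent copies a unanimous sample, and two wrong signals at the start are never corrected.

\section{Markovian Analysis of the Record}\label{sec:markov}

In this section, we condition on $V$ and drop it from the notation. Apart from Lemma~\ref{lem:dom}, the results hold for arbitrary strategies, optimal or not.

The process $\{x_n\}$ is a time-inhomogeneous Markov chain. Given $x_n=x$, the next entry is $Y$ with probability
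\begin{equation}\label{eq:f}
f_n(x)=\sum_{j=0}^K c_j\binom Kj x^j(1-x)^{K-j}.
\end{equation}
Here $c_j\in[\eps_{n+1}^Y,1]$ is the probability that $O_{n+1}=Y$, given that the sample has $j$ entries equal to $Y$. It depends on $n$ and $V$.

\begin{lemma}\label{lem:dom}
In every equilibrium, $x_n$ under $G$ stochastically dominates $x_n$ under $B$.
\end{lemma}

\begin{IEEEproof}
The same records and samples have positive probability under both values. After each such sample, the agent uses a likelihood-ratio threshold test, which buys at least as often under $G$ as under $B$. So $f_n^G\ge f_n^B$ at every reachable $x$. Generate the two chains from the same uniform random variables. Each count $n_Y$ grows by at most one per step, so the count under $B$ can never overtake the count under $G$.
\end{IEEEproof}

\subsection{Drift and noise of the log-odds}

Let $H(k)=\sum_{i=1}^{k-1}1/i$. Once both symbols have appeared, define
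\[
z_n:=H(n_Y)-H(n_N).
\]
This is a discrete version of $\logit x_n=\log(x_n/(1-x_n))$. It rises by $1/n_Y$ after a $Y$ and falls by $1/n_N$ after an $N$. Its conditional mean increment is therefore $g_n(x_n)$, where
\begin{equation}\label{eq:g}
g_n(x):=\frac{f_n(x)}{nx}-\frac{1-f_n(x)}{n(1-x)}=\frac{f_n(x)-x}{n\,x(1-x)} .
\end{equation}

\begin{lemma}\label{lem:drift}
Let $L=2(K-1)(K-2)$. For $0<x'\le x<1$,
\[
n\big(g_n(x)-g_n(x')\big)\le L(x-x').
\]
If $K=2$, the left side is at most $-\eps_{n+1}^Y(x-x')$. In particular, $g_n$ is then non-increasing.
\end{lemma}

\begin{IEEEproof}
Taking $c_j=j/K$ in \eqref{eq:f} gives the polynomial $x$. Subtracting it yields
\[
ng_n(x)=c_0\frac{(1-x)^{K-1}}x-(1-c_K)\frac{x^{K-1}}{1-x}+\sum_{j=1}^{K-1}\beta_j\binom{K-2}{j-1}x^{j-1}(1-x)^{K-1-j},
\]
where $\beta_j=(c_j-j/K)K(K-1)/(j(K-j))$. The first two terms are non-increasing. Since $|c_j-j/K|\le\max\{j,K-j\}/K$, we have $|\beta_j|\le K-1$. The sum is a Bernstein polynomial of degree $K-2$, so its derivative is at most $2(K-1)(K-2)$. For $K=2$, the sum is constant, and the first term has derivative $-c_0/x^2\le-\eps_{n+1}^Y$.
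\end{IEEEproof}

The next lemma shows that the total noise in $z_n$ is finite, whatever the agents do.

\begin{lemma}\label{lem:noise}
Condition on a record of length $n_0$ that has at least $M\ge1$ entries of each kind. The martingale
\[
\xi_n:=\sum_{i=n_0}^{n-1}\big(z_{i+1}-z_i-g_i(x_i)\big)
\]
converges almost surely. For $0<\eta\le1$, it satisfies $\PP(\sup_n|\xi_n|>\eta)\le2\exp(-\eta^2M/16)$.
\end{lemma}

\begin{IEEEproof}
Put $\Delta_i=z_{i+1}-z_i$. Each count leaves each integer at most once, so on every path
\[
\sum_i\Delta_i^2\le2\sum_{k\ge M}k^{-2}\le4/M .
\]
Thus $\xi_n$ is bounded in $L^2$ and converges. Now let $t=\pm\eta M/8$, so that $|t\Delta_i|\le1/2$. Since $\exp(y-y^2)\le1+y$ for $|y|\le1/2$, the conditional mean of $\exp(t\Delta_i-t^2\Delta_i^2)$ is at most $\exp(tg_i(x_i))$. Hence $\exp(t\xi_n-t^2\sum_{i<n}\Delta_i^2)$ is a positive supermartingale that starts at $1$. The maximal inequality bounds each tail by $\exp(-|t|\eta+4t^2/M)=\exp(-\eta^2M/16)$.
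\end{IEEEproof}

\subsection{Comparing two realizations}

Take two realizations of the record under the same $V$ and the same strategies, and mark the second with primes. Suppose that each contains both symbols by time $k$. Put $D_n=z_n-z_n'$ and $\omega_k=\sup_{n\ge j\ge k}|\xi_n-\xi_j|$. Then $D_n$ has the sign of $x_n-x_n'$. Since $H(i)-H(j)\ge\log(i/j)$ for $i\ge j$, we also have
\begin{equation}\label{eq:logit}
|\logit x_n-\logit x_n'|\le|D_n|.
\end{equation}

\begin{lemma}\label{lem:compare}
For all $n\ge k$,
\[
|D_n|\le|D_k|+\omega_k+\omega_k'+L\sum_{i=k}^{n-1}\frac{|x_i-x_i'|}{i}.
\]
\end{lemma}

\begin{IEEEproof}
Say $D_n>0$. Let $j$ be the last time in $[k,n]$ at which $D_j=0$, or $j=k$ if there is none. The difference of the two $Y$ counts changes by at most one per step, so $x_i\ge x_i'$ for $j\le i\le n$. Now apply Lemma~\ref{lem:drift} to
\begin{equation}\label{eq:D}
D_n=D_j+\sum_{i=j}^{n-1}\big(g_i(x_i)-g_i(x_i')\big)+(\xi_n-\xi_j)-(\xi_n'-\xi_j').
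\end{equation}
\end{IEEEproof}

\begin{remark}\label{rem:slow}
We will use two elementary facts.

(a) Each of $\log x$, $\log(1-x)$ and $\log(x(1-x))$ is a $1$-Lipschitz function of $\logit x$.

(b) If $t_n\ge0$, $|t_{n+1}-t_n|\le2/n$ and $\sum t_n/n<\infty$, then $t_n\to0$. Indeed, $t_n\ge\delta$ forces $t_i\ge\delta/2$ for $n\le i\le(1+\delta/4)n$. These terms add at least $(\delta/2)\log(1+\delta/4)$ to the tail of the series. Consequently, if $y_n\in[0,1]$, $|y_{n+1}-y_n|\le1/n$ and $\sum y_n(1-y_n)/n<\infty$, then $y_n$ converges to $0$ or to $1$.
\end{remark}

Let $\mathcal E$ be the event that both symbols eventually appear.

\begin{lemma}\label{lem:forget}
Let $K=2$ and $\PP(\mathcal E)>0$.

(a) There is a deterministic sequence $\hat x_n$ such that $\limsup|\logit x_n-\logit\hat x_n|<\infty$ almost surely on $\mathcal E$.

(b) If $\eps_n^Y=\eps^Y>0$ for all $n$, then $\operatorname{Var}(x_n\mid\mathcal E)\to0$.
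\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:noise}, $\omega_k\to0$ for almost every realization in $\mathcal E$. For (a), let $\hat x_n$ be one such realization, and use \eqref{eq:logit} and Lemma~\ref{lem:compare} with $L=0$.

For (b), take any two such realizations. If $D_k=0$ for infinitely many $k$, then Lemma~\ref{lem:compare} gives $D_n\to0$. Otherwise $D_n$ is eventually of one sign, say positive. Then \eqref{eq:D} and Lemma~\ref{lem:drift} give $\eps^Y\sum_i|x_i-x_i'|/i<\infty$, and Remark~\ref{rem:slow}(b) applies. In both cases $x_n-x_n'\to0$. Applying bounded convergence to two independent realizations completes the proof.
\end{IEEEproof}

\subsection{A moment inequality for seeded records}

For seeded records, Lemma~\ref{lem:forget}(a) has a quantitative form. For $n\ge4$, let
\[
o_n:=\frac{\mu_n}{1-\mu_n},\qquad a_n:=\EE\Big[\frac{n_Y}{n_N-1}\Big],\qquad b_n:=\EE\Big[\frac{n_N}{n_Y-1}\Big].
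\]

\begin{lemma}\label{lem:moment}
Let $K=2$ and let the schedule be seeded. There is an absolute constant $C$ such that, for $n\ge4$,
\begin{gather}
o_n\le a_n\le4o_n,\qquad 1/o_n\le b_n\le4/o_n,\label{eq:odds}\\
\mu_n(1-\mu_n)\le2\,\EE[x_n(1-x_n)],\label{eq:reverse}\\
\EE[(1-x_n)^2]\le Co_n^{-3/2},\qquad \EE[x_n^2]\le Co_n^{3/2}.\label{eq:second}
\end{gather}
\end{lemma}

\begin{IEEEproof}
For $|s|<2$, consider
\[
Z_n(s):=\frac{\Gamma(n_Y+s)\,\Gamma(n_N-s)}{\Gamma(n_Y)\,\Gamma(n_N)},
\]
which is a classical martingale for P\'olya's urn. A $Y$ multiplies it by $1+s/n_Y$, and an $N$ by $1-s/n_N$. So in our model,
\begin{equation}\label{eq:Z}
\EE[Z_{n+1}(s)\mid O_1,\ldots,O_n]=Z_n(s)\big(1+s\,g_n(x_n)\big).
\end{equation}
Let $0<s<2$. As functions of $x_n$, $Z_n(s)$ is increasing, $Z_n(-s)$ is decreasing, and $g_n$ is non-increasing. Put $\bar g=\EE[g_n(x_n)]\in[-1/2,1/2]$. Chebyshev's inequality for monotone functions gives
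\[
\EE Z_{n+1}(s)\le(1+s\bar g)\,\EE Z_n(s),\qquad \EE Z_{n+1}(-s)\le(1-s\bar g)\,\EE Z_n(-s).
\]
Hence the product $\EE Z_n(s)\cdot\EE Z_n(-s)$ is non-increasing in $n$.

For $s=1$, this says that $a_nb_n\le a_4b_4=4$. Jensen's inequality gives $a_n\ge\EE[x_n/(1-x_n)]\ge o_n$, and likewise $b_n\ge1/o_n$. This proves \eqref{eq:odds}. By Cauchy--Schwarz,
\[
\mu_n^2\le a_n\,\EE[x_n(1-x_n)],\qquad(1-\mu_n)^2\le b_n\,\EE[x_n(1-x_n)].
\]
Multiplying these proves \eqref{eq:reverse}.

By Stirling's formula, $Z_n(\pm3/2)$ is within constant factors of $(n_Y/n_N)^{\pm3/2}$ when $n_Y,n_N\ge2$. Taking $s=3/2$ and using Jensen's inequality again,
\[
\EE[(1-x_n)^2]\le\EE[(n_N/n_Y)^{3/2}]\le C/\EE[(n_Y/n_N)^{3/2}]\le Co_n^{-3/2}.
\]
The other half of \eqref{eq:second} is symmetric.
\end{IEEEproof}

\section{Learning in the limit}\label{sec:limit}

We can now state the main result.

\begin{theorem}\label{thm:main}
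Consider the following conditions on the schedule.
\begin{itemize}
\item[(i)] Each kind of fake agent appears almost surely, i.e., $\prod_n(1-\eps_n^Y)=\prod_n(1-\eps_n^N)=0$.
\item[(ii)] Fake agents have zero density, i.e., $\beps=0$.
\end{itemize}
If $K=2$ and both conditions hold, then in every equilibrium learning is complete and $x_n\to\mathbf 1\{V=G\}$ almost surely. Conversely, if signals are bounded and either condition fails, then learning is incomplete in every equilibrium, for every $K\ge2$.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} By (i), $\PP^V(\mathcal E)=1$. Fix $r\in(0,1)$ and put $\eta=\gamma r/4$. By Lemma~\ref{lem:forget}(a), there is a constant $\Lambda$ such that, for both $V$ and all large $n$,
\begin{equation}\label{eq:tube}
\PP^V\big(|\logit x_n-\logit\hat x_n^V|\le\Lambda\big)\ge1-\eta .
\end{equation}
Suppose that $n$ is large, so that $\beps_n\le1/2$, and that $R_n\ge r$. By \eqref{eq:spread}, some $V$ has $\mu_n^V(1-\mu_n^V)\ge2\eta$. For this $V$, \eqref{eq:tube} and Remark~\ref{rem:slow}(a) give
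\[
2\eta\le\mu_n^V\le\eta+\exp(\Lambda)\,\hat x_n^V,\qquad 2\eta\le1-\mu_n^V\le\eta+\exp(\Lambda)(1-\hat x_n^V).
\]
Using \eqref{eq:tube} once more,
\[
m_n^V\ge(1-\eta)\exp(-\Lambda)\,\hat x_n^V(1-\hat x_n^V)\ge(1-\eta)\eta^2\exp(-3\Lambda).
\]
By Lemma~\ref{lem:improve}, the hypothesis of Lemma~\ref{lem:descent} holds for some $\delta>0=\beps/2$. As $r$ was arbitrary, $R_n\to0$ and $e_n\to0$.

Thus $x_n\to1$ in probability under $G$. By \eqref{eq:tube}, this forces $\hat x_n^G\to1$. Lemma~\ref{lem:forget}(a) then gives $x_n\to1$ almost surely. The case $V=B$ is symmetric.

\emph{Necessity of (ii).} If $\beps>0$, then one kind, say the $Y$-fakes, satisfies $\frac1n\sum_{i\le n}\eps_i^Y\ge\delta$ for some $\delta>0$ and infinitely many $n$. For such $n$, Jensen's inequality shows that agent $n+1$ sees only $Y$'s with probability at least $\delta^K$ under both values. Its test at this sample has $u+v\ge e^*$. So $e_{n+1}\ge\delta^Ke^*/2$.

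\emph{Necessity of (i).} Suppose that $\prod_n(1-\eps_n^N)>0$ and $e_n\to0$. Then $\beps=0$ by the previous step, and $R_n\to0$ by \eqref{eq:record}. The sample with only $Y$'s has likelihood ratio $\EE^G[x_n^K]/\EE^B[x_n^K]$ whenever it has positive probability. By Lemma~\ref{lem:dom}, this ratio is at least $1$. So an agent who sees this sample buys whenever $dF_G/dF_B>1$ at its signal, as does the first agent. By induction, every finite record with only $Y$'s has positive probability under $B$.

Since $R_n\to0$, the ratio eventually exceeds $\alpha$. From then on, every ordinary agent who sees only $Y$'s buys. As $\prod_n(1-\eps_n^N)>0$, the entire record consists of $Y$'s with positive probability under $B$. This contradicts $R_n\to0$. The case $\prod_n(1-\eps_n^Y)>0$ is symmetric.
\end{IEEEproof}

\begin{property}\label{prop:two}
Let $K=2$ and let signals be bounded. If the only fake agents are planted ones, then two are necessary for complete learning. One of each kind, at any two fixed dates, is sufficient.
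\end{property}

The dates may be arbitrarily late, so the two entries overturn a wrong herd of any age. With two initial entries of each kind, we can also find the speed of learning.

\begin{theorem}\label{thm:rate}
Let $K=2$ and let the schedule be seeded, with no later fake agents. In every equilibrium, each of $e_n$, $1-\mu_n^G$ and $\mu_n^B$ is $\Theta(n^{-\gamma})$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The agents are Bayesian, yet the exponent is set by the minimax test. Informally, if errors decay more slowly under one value, then conflicting samples point to that value, and agents shift their tests in its favour.

Theorem~\ref{thm:rate} does not need bounded signals. For Gaussian signals, the full record and no fake agents, the error decays more slowly than every power of $n$ \cite{hmt}. Samples of two and four fake entries therefore give faster learning than the full, honest record.

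\section{Welfare for ordinary agents}\label{sec:welfare}

We now let fake agents form a positive fraction of the arrivals, as in \cite{pb}. Learning is then incomplete by the proof of Theorem~\ref{thm:main}, but a small fraction costs little.

\begin{theorem}\label{thm:fraction}
Let $K=2$. Suppose that either the schedule is seeded, or $\eps_n^Y=\eps^Y>0$ and $\eps_n^N=\eps^N>0$ for all $n$. Then in every equilibrium,
\[
\limsup_{n\to\infty}e_n\le2\beps/\gamma^2 .
\]
\end{theorem}

\begin{IEEEproof}
Since $e_n\le1/2$, we may assume that $\beps<1/4$. In both cases, $m_n^V\ge\frac12\mu_n^V(1-\mu_n^V)-o(1)$. This follows from \eqref{eq:reverse} in the first case, and from Lemma~\ref{lem:forget}(b) in the second. Lemma~\ref{lem:improve} and \eqref{eq:spread} then give
\[
R_n-e_{n+1}\ge\gamma^2R_n/3-o(1).
\]
So Lemma~\ref{lem:descent} applies for every $r>3\beps/(2\gamma^2)$. Finally, $3\beps/(2\gamma^2)+\beps/2\le2\beps/\gamma^2$.
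\end{IEEEproof}

As two positive constant fractions tend to zero, the asymptotic welfare therefore tends to the full-information value $1/4$. In the setting of Property~\ref{prop:nofake}, the welfare without fake agents is at most $1/4-(1-p)^2/2$. So welfare jumps \emph{up} when a vanishing fraction of fake agents is introduced. With the full record and one-sided fake agents, \cite{pb} finds that it jumps down.

One-sided fake agents also help when agents sample.

\begin{theorem}\label{thm:onesided}
Let $K=2$, with binary signals, $\eps_n^Y=\eps\in(0,1/2]$ and $\eps_n^N=0$. There is a constant $C$, depending only on $p$, such that in every equilibrium
\[
\limsup_{n\to\infty}\,(1-\mu_n^G)\le C\eps,\qquad\limsup_{n\to\infty}\mu_n^B\le(1-p)^2+C\eps .
\]
Hence $\limsup e_n\le(1-p)^2/2+C\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:onesided}. In Property~\ref{prop:nofake}, both of these shares are at least $(1-p)^2$. Against that benchmark, a small fraction of fake purchases almost eliminates the rejection of good items and adds at most $O(\eps)$ to the share of bad ones. Up to $O(\eps)$, it at least halves the error.

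\section{Effects of a Platform Co-ordinator}\label{sec:coord}

The results so far suggest a simple policy for the Co-ordinator of \cite{pb}: announce and plant four entries, and show each agent two random entries. The policy uses no knowledge of $V$ or of the signal laws. We examine two departures from this setting.

\subsection*{Scenario (a): Unanticipated fake agents}

Suppose that the agents follow an equilibrium of Theorem~\ref{thm:rate}, so they expect no further fake entries. Unknown to them, there is an adversary who knows $V$ and the whole past. The adversary may write entries $5,\ldots,n_1$ as it likes, for some fixed $n_1$. After that, it captures each arrival with conditional probability at most $\eps$, given $V$ and the past. Capture is decided before that agent's signal and sample are drawn. The adversary chooses the entry of each captured arrival.

\begin{theorem}\label{thm:robust}
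Let signals be bounded, and fix an equilibrium as in Theorem~\ref{thm:rate}. There is a constant $C$ such that, for every $n_1$, every $\eps\ge0$ and every such adversary, the error $\tilde e_n$ of an ordinary agent $n$ satisfies $\limsup\tilde e_n\le C\eps$. If $\eps=0$, then $\tilde e_n=O(n^{-\gamma})$.
\end{theorem}

The proof is in Appendix~\ref{app:robust}. So the agents need not know the fraction of fake agents, and no finite campaign of fake entries can change the long-run outcome.

\subsection*{Scenario (b): Larger samples}

The Co-ordinator may be unable to stop agents from reading more than two entries. For $K\ge3$, the drift $g_n$ can push two realizations apart. However, Lemma~\ref{lem:improve} limits the time spent at intermediate shares, where this happens. Enough planted entries keep the noise too small to matter.

\begin{theorem}\label{thm:largeK}
Let $K\ge2$. Suppose that the first $2M$ entries are planted, $M\ge1$ of each kind, and that there are no later fake agents. There is a constant $c>0$, depending only on $K$ and $\gamma$, such that in every equilibrium
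\[
\limsup_{n\to\infty}e_n\le(4/\gamma)\exp(-cM).
\]
\end{theorem}

The proof is in Appendix~\ref{app:largeK}. Exponential decay in $M$ is what one would expect from publishing $M$ private signals. Here it comes from entries that are known to be uninformative. We have not tried to optimize $c$.

\section{General case of several quality levels}\label{sec:general}

Now let the quality be $\theta\in\{1,\ldots,d\}$, with a prior $\nu$ of full support. Buying pays $\pi(\theta)$, and not buying pays $0$. Signals take values in $\{1,\ldots,J\}$, $J\ge2$, with probabilities $F_\theta(s)>0$. We assume the following.
\begin{itemize}
\item[(A1)] For some $1\le\theta^*<d$, $\pi(\theta)<0$ if $\theta\le\theta^*$, and $\pi(\theta)>0$ if $\theta>\theta^*$.
\item[(A2)] For $\theta'>\theta$, the ratio $F_{\theta'}(s)/F_\theta(s)$ is strictly increasing in $s$.
\item[(A3)] An agent who uses only its signal can earn more than $\max\{0,\sum_\theta\nu(\theta)\pi(\theta)\}$.
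\item[(A4)] $\sum_{\theta\in T}\nu(\theta)\pi(\theta)F_\theta(s)\ne0$ for every non-empty set $T$ of qualities and every $s$.
\end{itemize}
Assumption (A3) says that agents are not in a cascade from the outset. Assumption (A4) excludes only a null set of priors.

\begin{theorem}\label{thm:multi}
Assume (A1)--(A4). Let $K=2$ and let the schedule be seeded, with no later fake agents. Then in every equilibrium, $\PP^\theta(A_n=Y)\to\mathbf 1\{\pi(\theta)>0\}$ for every $\theta$.
\end{theorem}

The proof is in Appendix~\ref{app:multi}. The general learning guarantee of \cite{kartik} needs signals that can almost rule out sets of states, whereas the signals here are bounded. Conflicting samples come mostly from the qualities nearest to the population's buying threshold. Agents who see them move that threshold until it is correct. This resembles the way in which pivotal voters aggregate information \cite{fp}.

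\section{Conclusions and future work}\label{sec:concl}

We asked how much fake agents can help rational agents who have bounded signals. If agents read the whole record, the error has a positive floor. If they sample two entries, one fake agent of each kind removes that floor. The proofs rest on two facts that hold for all strategies. The total noise in the log-odds of the record is finite, and with samples of two the drift never pushes realizations apart.

For $K\ge3$, we have shown that finitely many fake agents make the limiting error arbitrarily small. We have not determined whether they can make it zero. Other questions that we leave open concern more than two actions, sampling that favours recent entries, and agents who respond optimally to an informed, strategic manipulator.

\appendices

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{IEEEproof}
Below, $c$ and $C$ denote positive constants that do not depend on $n$. Let $d_n^G=1-\mu_n^G$ and $d_n^B=\mu_n^B$. Both are positive for $n\ge4$, and their average is $R_n$. Take $n\ge8$, so that $\beps_n\le1/2$.

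\emph{Upper bound.} By \eqref{eq:record} and Lemma~\ref{lem:improve},
\begin{equation}\label{eq:step}
R_{n+1}\le R_n-\frac{\gamma m_n}{n+1}.
\end{equation}
Equations \eqref{eq:spread} and \eqref{eq:reverse} give $m_n\ge\gamma R_n/4$. Hence $R_n\le Cn^{-\gamma^2/4}$, and so $\sum\sqrt{R_n}/n<\infty$. Next, \eqref{eq:autarky} and \eqref{eq:second} give
\begin{equation}\label{eq:md}
m_n^V\ge d_n^V-C(d_n^V)^{3/2}\ge d_n^V\big(1-C\sqrt{R_n}\big).
\end{equation}
Substituting this in \eqref{eq:step},
\[
R_{n+1}\le R_n\Big(1-\frac\gamma{n+1}+\frac{C\sqrt{R_n}}{n+1}\Big).
\]
So $R_n\le Cn^{-\gamma}$. This bounds $d_n^G$, $d_n^B$ and $e_{n+1}$ from above.

\emph{Lower bound.} By the minimax theorem, there is a $\lambda\in[0,1]$ such that $\lambda u(\phi)+(1-\lambda)v(\phi)\ge e^*$ for all tests $\phi$. The two constant tests show that $0<\lambda<1$.

Let $(u_n,v_n)$ be the errors of the test that agent $n+1$ uses at a conflicting sample, averaged over the two orders. A conflicting sample has probability $2m_n^V$, so
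\[
(n+1)d_{n+1}^G\ge nd_n^G+2m_n^Gu_n .
\]
By \eqref{eq:md}, for large $n$,
\[
\log d_{n+1}^G\ge\log d_n^G-\frac{1-2u_n}{n+1}-\frac{C\sqrt{R_n}}n-\frac C{n^2}.
\]
The same holds for $d_n^B$ with $v_n$ in place of $u_n$. Since $\lambda(1-2u_n)+(1-\lambda)(1-2v_n)\le\gamma$, summing gives
\[
(d_n^G)^\lambda(d_n^B)^{1-\lambda}\ge cn^{-\gamma}.
\]
Both $d_n^G$ and $d_n^B$ are at most $Cn^{-\gamma}$, and $0<\lambda<1$. So both are at least $cn^{-\gamma}$. Finally, for large $n$, \eqref{eq:md} gives
\[
e_{n+1}\ge m_n^Gu_n+m_n^Bv_n\ge e^*\min\{m_n^G,m_n^B\}\ge cn^{-\gamma}.
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:onesided}}\label{app:onesided}

\begin{IEEEproof}
A $Y$ appears almost surely. So, up to a null set, $\mathcal E$ is the event that some $N$ appears, and $x_n\equiv1$ off $\mathcal E$. Put $w_V=\PP^V(\mathcal E)>0$ and $y_n^V=\EE^V[x_n\mid\mathcal E]$. Then
\[
R_n=\frac{1-w_B}2+\rho_n,\qquad\rho_n:=\frac{w_G(1-y_n^G)+w_By_n^B}2\le1 .
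\]
By Lemma~\ref{lem:forget}(b), $m_n^V=w_Vy_n^V(1-y_n^V)+o(1)$.

We first show that
\begin{equation}\label{eq:kappa}
pw_G-(1-p)w_B\ge\kappa:=p(1-p)\gamma/4 .
\end{equation}
Let $\tau$ be the time of the first $N$. By Lemma~\ref{lem:dom}, a record with only $Y$'s is at least as likely under $G$ as under $B$. Given that record, the next entry is $N$ at least $1/\alpha$ times as often under $G$ as under $B$. Hence $p\,\PP^G(\tau=n)-(1-p)\PP^B(\tau=n)\ge0$ for every $n$.

The first agent follows its signal. So the event $O_1=Y$ has likelihood ratio $(p+(1-p)\eps)/(1-p+p\eps)\in(1,\alpha)$, and after it the second agent also follows its signal. The term $n=2$ therefore equals $(1-\eps)^2p(1-p)\gamma\ge\kappa$. Summing over $n$ proves \eqref{eq:kappa}. The same reasoning gives
\begin{equation}\label{eq:wB}
1-w_B\le\PP^B(O_1=O_2=Y)=(1-p+p\eps)^2 .
\end{equation}

We now bound $R_n-e_{n+1}$ in two cases. Suppose first that $y_n^G\le\kappa/2$. Agent $n+1$ could buy after $YY$ and follow its signal after any other sample. Samples containing an $N$ occur only on $\mathcal E$, so this rule has error at most $\frac12[(1-p)w_G+\mu_n^B+(1-p)w_B]$. Since $R_n=\frac12[w_G(1-y_n^G)+\mu_n^B]$, inequality \eqref{eq:kappa} gives
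\[
R_n-e_{n+1}\ge(\kappa-y_n^G)/2\ge\kappa/4 .
\]
Suppose instead that $y_n^G>\kappa/2$. By \eqref{eq:autarky}, we also have $1-y_n^B\ge1-\mu_n^B\ge\gamma/2\ge\kappa/2$. So $m_n\ge\kappa\rho_n/2-o(1)$, and Lemma~\ref{lem:improve} applies.

In both cases, $R_n-e_{n+1}\ge\gamma\kappa\rho_n/4-o(1)$. Lemma~\ref{lem:descent} therefore applies for every $r>(1-w_B)/2+2\eps/(\gamma\kappa)$, and yields
\[
\limsup\rho_n\le\frac{2\eps}{\gamma\kappa}+\frac\eps2 .
\]
The bounds on the shares follow from \eqref{eq:wB}, since $1-\mu_n^G\le2\rho_n$ and $\mu_n^B\le1-w_B+2\rho_n$. The bound on the error follows from $e_{n+1}\le R_n$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

\begin{IEEEproof}
By taking $C\ge8/\gamma$, we may assume that $\eps\le\gamma/8$. We treat $V=G$; the other case is symmetric.

In the model that the agents believe, $R_n\to0$. Signals are bounded, so from some time $n_0\ge4$ on, all agents copy unanimous samples. For $n\ge n_0$, we thus have $f_n(x)=x+h_nx(1-x)$ for some $h_n\in[-1,1]$. By \eqref{eq:Z}, \eqref{eq:odds} and Theorem~\ref{thm:rate},
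\begin{equation}\label{eq:b}
b_{n+1}=b_n(1-h_n/n),\qquad b_n=\Theta(n^{-\gamma}).
\end{equation}

Now consider the manipulated record, for $n\ge\max\{n_0,n_1\}$. Let $Z_n=n_N/(n_Y-1)$, and let $\tilde b_n$ be its mean. Given the past, the next entry is $Y$ with some probability $\tilde f\ge(1-\eps)f_n(x_n)$. As in \eqref{eq:Z}, the conditional mean of $Z_{n+1}$ is
\[
Z_n\Big(1-\frac{\tilde f-x_n}{nx_n(1-x_n)}\Big)\le Z_n\Big(1-\frac{(1-\eps)h_n}n\Big)+\frac\eps{n_Y-1}.
\]
Here $1/(n_Y-1)=(1+Z_n)/(n-1)\le2(1+Z_n)/n$. Since also $1-h_n/n\ge3/4$,
\[
\tilde b_{n+1}\le\tilde b_n\Big(1-\frac{h_n}n+\frac{3\eps}n\Big)+\frac{2\eps}n\le\tilde b_n\Big(1-\frac{h_n}n\Big)\Big(1+\frac{4\eps}n\Big)+\frac{2\eps}n .
\]
By \eqref{eq:b}, the ratio $t_n=\tilde b_n/b_n$ satisfies $t_{n+1}\le(1+4\eps/n)t_n+C_1\eps n^{\gamma-1}$. Iterating, and using $\gamma-4\eps\ge\gamma/2$,
\[
t_n\le O(n^{4\eps})+C_2\eps\sum_{k<n}(n/k)^{4\eps}k^{\gamma-1}\le O(n^{4\eps})+C_3\eps n^\gamma .
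\]
The constants $C_i$ do not depend on $\eps$, $n_1$ or the adversary. Hence $\tilde b_n\le O(n^{4\eps-\gamma})+C_4\eps$.

An ordinary agent $n+1$ errs only if it draws an $N$. This has probability at most $2\EE[1-x_n]\le2\tilde b_n$, which proves both claims.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:largeK}}\label{app:largeK}

\begin{IEEEproof}
Put $\eta=\frac14\exp(-9L/\gamma)$, $c=\eta^2/16$ and $\delta=2\exp(-cM)$. The claimed bound is $2\delta/\gamma$, so we may assume that $\delta<\gamma/2$.

Inequality \eqref{eq:step} holds for all $n\ge2M$, and $R_{2M}=1/2$. Hence $\sum_{n\ge2M}m_n/(n+1)\le1/(2\gamma)$. Fix $V$, and let
\[
\Sigma:=\sum_{n\ge2M}\frac{x_n(1-x_n)}n .
\]
Since $m_n^V\le2m_n$ and $(n+1)/n\le3/2$, we have $\EE^V[\Sigma]\le3/(2\gamma)$. So $\Sigma\le3/\gamma$ with probability at least $1/2$. By Lemma~\ref{lem:noise} with $n_0=2M$, $\sup|\xi_n|\le\eta$ with probability at least $1-\delta>1/2$. We can therefore fix one realization $x_n'$ that has both properties. By Remark~\ref{rem:slow}(b), it converges to some $\ell^V\in\{0,1\}$.

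Take any realization with $\sup|\xi_n|\le\eta$. We claim that $|D_n|\le1$ for all $n\ge2M$. We have $D_{2M}=0$. Suppose that the claim holds for all $i<n$. By \eqref{eq:logit} and Remark~\ref{rem:slow}(a), $|x_i-x_i'|\le3|D_i|\,x_i'(1-x_i')$ for these $i$. So for all $k\le n$, Lemma~\ref{lem:compare} gives
\[
|D_k|\le4\eta+3L\sum_{i=2M}^{k-1}\frac{x_i'(1-x_i')}i\,|D_i| .
\]
The discrete Gronwall inequality yields $|D_n|\le4\eta\exp(9L/\gamma)=1$, which proves the claim.

It follows that $x_n\to\ell^V$ with probability at least $1-\delta$. By \eqref{eq:autarky}, both $\mu_n^G$ and $1-\mu_n^B$ have lower limit at least $\gamma>\delta$. This forces $\ell^G=1$ and $\ell^B=0$. Hence $\limsup e_n\le\limsup R_n\le\delta$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

\begin{IEEEproof}
Lemma~\ref{lem:moment} and \eqref{eq:Z} hold conditionally on each $\theta$. We use the notation $\mu_n^\theta$, $m_n^\theta$ and $a_n^\theta$ accordingly. By (A2), $\PP^\theta(S_n\ge j)$ is strictly increasing in $\theta$ for each $2\le j\le J$.

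\emph{Step 1: each $\mu_n^\theta$ tends to $0$ or $1$.} Choose $t$ strictly between $F_{\theta^*}(J)$ and $F_{\theta^*+1}(J)$. Agent $n+1$ could copy a unanimous sample, and otherwise buy with probability $(1+\mathbf 1\{s=J\}-t)/2$. Given $\theta$, it would then buy with probability $\mu_n^\theta+(F_\theta(J)-t)m_n^\theta$. Note that $F_\theta(J)-t$ has the same strict sign as $\pi(\theta)$.

Let $U_n=\sum_\theta\nu(\theta)\pi(\theta)\mu_n^\theta$, the average expected pay-off of the first $n$ entries. For $n\ge4$, optimality gives
\[
(n+1)(U_{n+1}-U_n)\ge c\sum_\theta m_n^\theta
\]
for some $c>0$. As $U_n$ is bounded, $\sum_nm_n^\theta/n<\infty$. The claim follows from \eqref{eq:reverse} and Remark~\ref{rem:slow}(b).

Let $T=\{\theta:\mu_n^\theta\to1\}$. Every agent can ignore its sample, so (A3) gives $\lim U_n>\max\{0,\sum_\theta\nu(\theta)\pi(\theta)\}$. Hence neither $T$ nor its complement is empty.

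\emph{Step 2: late agents copy unanimous samples.} After the sample $YY$ and the signal $s$, the gain from buying has the sign of $\sum_\theta\nu(\theta)\pi(\theta)F_\theta(s)\EE^\theta[x_n^2]$. This sum tends to $\sum_{\theta\in T}\nu(\theta)\pi(\theta)F_\theta(s)$, which is non-zero by (A4). If the limit were negative for some $s$, then $\liminf\PP^\theta(A_n=N)\ge F_\theta(s)>0$ for $\theta\in T$. This contradicts $\mu_n^\theta\to1$. The sample $NN$ is symmetric.

Let $\phi_n$ be the test that agent $n+1$ uses at a conflicting sample, averaged over the two orders. Put $q_n^\theta=\sum_s\phi_n(s)F_\theta(s)$. For large $n$, \eqref{eq:Z} now gives
\begin{equation}\label{eq:a}
a_{n+1}^\theta=a_n^\theta\Big(1+\frac{2q_n^\theta-1}n\Big),\qquad\text{and so}\qquad\log a_n^\theta=\sum_{4\le i<n}\frac{2q_i^\theta-1}i+O(1).
\end{equation}
By \eqref{eq:odds}, $a_n^\theta\to\infty$ for $\theta\in T$, and $a_n^\theta\to0$ otherwise.

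\emph{Step 3: adjacent qualities separate.} At a conflicting sample, the gain from buying has the sign of
\[
W_n(s):=\sum_\theta\nu(\theta)\pi(\theta)F_\theta(s)\,m_n^\theta ,
\]
where all $m_n^\theta$ are positive. Let $s'>s$. By (A2), $\sigma_\theta=F_\theta(s')/F_\theta(s)$ is strictly increasing in $\theta$. For $\sigma$ strictly between $\sigma_{\theta^*}$ and $\sigma_{\theta^*+1}$, (A1) gives $W_n(s')-\sigma W_n(s)>0$. So $W_n(s)\ge0$ implies $W_n(s')>0$, and $\phi_n$ is non-decreasing.

Summation by parts gives
\[
q_n^{\theta+1}-q_n^\theta=\sum_{j=2}^J\big(\phi_n(j)-\phi_n(j-1)\big)\big(\PP^{\theta+1}(S_n\ge j)-\PP^\theta(S_n\ge j)\big).
\]
This lies between two fixed positive multiples of $\phi_n(J)-\phi_n(1)$. If $\sum_n(\phi_n(J)-\phi_n(1))/n$ were finite, then by \eqref{eq:a} all the $a_n^\theta$ would stay within constant factors of one another. That is impossible, because $T$ and its complement are non-empty. So the series diverges, and
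\begin{equation}\label{eq:sep}
a_n^{\theta+1}/a_n^\theta\to\infty\qquad\text{for every }\theta<d.
\end{equation}
In particular, $T=\{\theta:\theta>k\}$ for some $k$.

\emph{Step 4: $k=\theta^*$.} By \eqref{eq:reverse} and Jensen's inequality, $m_n^\theta$ is within a factor of two of $\mu_n^\theta(1-\mu_n^\theta)$. By \eqref{eq:odds}, it follows that $m_n^\theta=\Theta(1/a_n^\theta)$ for $\theta\in T$, and $m_n^\theta=\Theta(a_n^\theta)$ for $\theta\notin T$.

Suppose that $k<\theta^*$, so that $\theta^*\in T$. By \eqref{eq:sep}, $m_n^\theta=o(m_n^{\theta^*})$ for every $\theta>\theta^*$. Hence $W_n(s)<0$ for all $s$ and all large $n$, and $q_n^{\theta^*}=0$. Then \eqref{eq:a} gives $a_n^{\theta^*}\to0$, which contradicts $\theta^*\in T$.

Suppose that $k>\theta^*$, so that $\theta^*+1\notin T$. Then $m_n^\theta=o(m_n^{\theta^*+1})$ for every $\theta\le\theta^*$. Hence $q_n^{\theta^*+1}=1$ for all large $n$, and $a_n^{\theta^*+1}\to\infty$. This is again a contradiction.

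So $T=\{\theta:\pi(\theta)>0\}$. With probability tending to one, an agent sees a unanimous sample of the correct action, and by Step 2 it copies that sample.
\end{IEEEproof}

\end{document}
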